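\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf White Noise from Uncorrelated Errors\\ in Functional Linear Models}
\author{Claude}
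\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the functional linear model when the error is only uncorrelated with the regressor and their joint law is unknown. We construct a randomized projection estimator which is Gaussian, with an observed covariance operator, up to a vanishing error in total variation. No link between the basis and the covariance operator is needed for this. The estimator turns the sample into an observation from a Gaussian white noise inverse problem, with asymptotically no increase of the noise level. Consequently the two models have the same minimax risks, up to a factor $1+o(1)$ in the noise level and a vanishing additive term, for all bounded losses and all subsets of a Sobolev ellipsoid. If the slope has regularity $p\ge0$ and the eigenvalues decay like $j^{-2a}$, such a conversion exists if and only if regressor and error have moments of an order larger than $4+2/(2p+2a-1)$. Applications include sharp risk constants and a coordinatewise thresholding rule which adapts to sparsity.
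\end{abstract}

\noindent{\it Keywords:} Best linear predictor, Galerkin method, Le Cam deficiency, Linear inverse problem, Minimax risk, Thresholding.

\section{Introduction}

The functional linear model relates a real response $Y$ to a random function $X$ in $L^2[0,1]$, with $\E\nm X^2<\infty$, through
\begin{equation}\label{model}
Y=\ip{\beta,X}+\sigma\epsilon,\qquad \E[\epsilon X]=0 .
\end{equation}
The orthogonality condition is equivalent to the normal equation $\E[YX]=\Gamma\beta$, where $\Gamma=\E[X\otimes X]$. It says only that $\ip{\beta,X}$ is the best linear predictor of $Y$. The conditional mean of $Y$ may be nonlinear, and the spread and skewness of the error may depend on $X$. We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$.

Cardot and Johannes \cite{CJ} worked in this generality. They proved that a thresholded Galerkin estimator attains the minimax rate over ellipsoids in weighted Hilbert norms, provided that $\Gamma$ is linked to the basis. To explain their rates they gave a heuristic argument (Remark 3.3 of the arXiv version): after multiplication by $\Gamma^{-1/2}$, the empirical normal equation should behave like
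\begin{equation}\label{heur}
Z=\Gamma^{1/2}\beta+\sigma n^{-1/2}\xi,\qquad \xi\text{ a Gaussian white noise.}
\end{equation}
They left open the choice of the tuning parameters, the parametric regime, and thresholding of individual coordinates. All three are well understood in model \eqref{heur}. The question behind them is whether \eqref{heur} can actually be obtained from a sample of \eqref{model}.

Much of the literature treats one statistical problem at a time. Optimal rates of estimation and prediction are given in \cite{HH,CKS,CY}, adaptive Galerkin estimators of the slope and of its linear functionals in \cite{CoJ,JS}, and minimax quadratic risks over ellipsoids for general designs and conditionally centered errors in \cite{PWX}. A second line of work compares whole experiments. Following Brown and Low \cite{BL} and Rei\ss\ \cite{Re}, Meister \cite{Me} proved that the functional linear model is asymptotically equivalent to \eqref{heur}, and he derived sharp minimax constants, also for an unknown design law. This is the closest earlier result. It requires Gaussian errors independent of $X$, so that the model is already Gaussian given the design. The equivalence theory of \cite{GN} for non-Gaussian regression requires a known regular likelihood. Model \eqref{model} has no such likelihood, and given the design its errors are not even centered.

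We show that \eqref{heur} can nevertheless be simulated from the sample, and we determine exactly how many moments this takes. Let $\beta$ have Sobolev regularity $p\ge0$, let the eigenvalues of $\Gamma$ be $O(j^{-2a})$ with $a>1/2$, and put
\begin{equation}\label{kstar}
s:=p+a,\qquad k_*:=4+\frac{2}{2s-1}.
\end{equation}
With moments of order $k>k_*$, we construct an estimator whose law is close in total variation to a Gaussian law with an observed covariance. From it we obtain an observation $A\beta+(1+o(1))\sigma n^{-1/2}\xi$ for any given operator $A$ with $A^*A\le\Gamma$. With moments of order $k\le k_*$, no method does this uniformly, even if the noise level may be multiplied by an arbitrary constant.

The difficulty lies in the dimension. The projection error is negligible only on spaces of dimension $m\gg n^{1/(2s)}$, which may be close to $n$. Once $m$ exceeds $\sqrt n$, the bias of least squares under \eqref{model} can exceed $n^{-1/2}$, and its sandwich covariance \cite{Wh} cannot be estimated consistently in Hilbert--Schmidt norm. Bias corrections give normal approximations for a single contrast when $m=o(n^{2/3})$ \cite{CKR}, and higher order corrections go further for real functionals \cite{LMNR}. We need the law of the whole vector. Even for a sample mean, the bounds over convex sets in \cite{Ling,Zh} involve moments of norms which are small only if $m=o(\sqrt n)$.

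Our main device is to replace a sum $\sum u_i$ of independent vectors by
\begin{equation}\label{device}
\sum_i u_i+\Bigl(S-\sum_i u_iu_i^t\Bigr)^{1/2}\xi ,
\end{equation}
where $S$ is a chosen matrix and $\xi$ is standard normal. The matrix $\sum u_iu_i^t$ is a poor estimator of the covariance. But each of its terms cancels the second order effect of the corresponding summand, because $\exp(z-z^2/2)=1+z-z^3/3+O(z^4)$. Random multipliers remove the cubic term. As a result \eqref{device} is nearly Gaussian with covariance $S$, in dimensions up to almost $n$. The unknown operator $\Gamma$ is inverted by a Neumann series with independent factors. The error of this inversion need not be small in norm, but it is spread over so many directions that the Gaussian noise hides it.

Several ingredients have a history. The above cancellation underlies McLeish's proof of the martingale central limit theorem \cite{McL}. Filling up a missing variance with Gaussian noise is a standard step in Lindeberg's method \cite{Bo} and in the comparison of Gaussian experiments \cite{Re}. Multipliers with a prescribed third moment come from the wild bootstrap \cite{Ma}, where they reproduce skewness instead of removing it. Neumann series with independent factors are used in \cite{ABH,LMNR}.

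Section \ref{sec:gen} defines the estimator and states its asymptotic normality, followed by the lower and upper bounds for the simulation problem. Section \ref{sec:ex} gives consequences for weighted risks and for thresholding, and Section \ref{sec:concl} discusses what remains open. All proofs are in the Appendix.

\section{Asymptotic properties, the general case}\label{sec:gen}

\subsection{Notations and assumptions.}

We fix an orthonormal basis $(\psi_j)_{j\ge1}$ of $L^2[0,1]$ and write $[h]_j=\ip{h,\psi_j}$. The vector of the first $m$ coefficients of $h$ is $[h]_{\underline m}$, and $[K]_{\underline m}$ is the corresponding $m\times m$ matrix of an operator $K$. Let
\[
\nm h_\Gamma^2:=\ip{\Gamma h,h},\qquad \cW_p^\rho:=\Bigl\{h:\ \sum_j j^{2p}[h]_j^2\le\rho\Bigr\}.
\]
For operators, $\nm\cdot$ is the operator norm, $\nm\cdot_{\rm HS}$ is the Hilbert--Schmidt norm, inequalities refer to quadratic forms, and $K_+$ is the positive part of a self-adjoint $K$. The law of a random element is $\cL(\cdot)$, and $\tv(P,Q)=\sup_B|P(B)-Q(B)|$.

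\begin{assumption}\label{ass}
Let $k>4$, $a>1/2$, $p\ge0$, $\eta\ge1$ and $d,\rho,\sigma>0$. The law $P$ of $(Y,X)$ satisfies \eqref{model} with $\beta\in\cW_p^\rho$. The operator $\Gamma$ is injective, and its ordered eigenvalues satisfy $\lambda_j\le d\,j^{-2a}$. For all $h\in L^2[0,1]$,
\begin{gather}
\E|\ip{X,h}|^k\le\eta\nm h_\Gamma^k,\qquad \E|\epsilon|^k\le\eta,\label{mom}\\
\E[\epsilon^2\ip{X,h}^2]\le\nm h_\Gamma^2.\label{norm}
\end{gather}
\end{assumption}

The set of these laws is denoted by $\cP$. Nothing is assumed about the eigenfunctions of $\Gamma$ or the gaps between its eigenvalues. Condition \eqref{norm} fixes the meaning of $\sigma$. It says that $\Sigma:=\sigma^2\E[\epsilon^2X\otimes X]$ satisfies $\Sigma\le\sigma^2\Gamma$. It holds if $\E[\epsilon^2|X]\le1$, and by \eqref{mom} it always holds after multiplying $\sigma$ and dividing $\epsilon$ by $\eta^{2/k}$. Note that \eqref{mom} concerns all directions $h$, whereas the moment condition of \cite{CJ} concerns coordinates only.

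\paragraph{The white noise model.}
Let $A:L^2[0,1]\to\ell^2$ be a bounded linear operator. In the white noise model with level $\varepsilon$ one observes the sequence
\begin{equation}\label{wn}
Z=A\beta+\varepsilon\xi,\qquad \xi_1,\xi_2,\dots\text{ independent }\cN(0,1).
\end{equation}
We write its law as $\cN(A\beta,\varepsilon^2I)$. We compare it with the class
\[
\cP_A:=\{P\in\cP:\ A^*A\le\Gamma\}
\]
by means of Le Cam's deficiency
\begin{equation}\label{def}
\Delta_n(\varepsilon):=\inf_{\widetilde Z}\ \sup_{P\in\cP_A}\tv\bigl(\cL_P(\widetilde Z),\,\cN(A\beta,\varepsilon^2I)\bigr).
\end{equation}
The infimum is over all randomized statistics $\widetilde Z$ of the $n$-sample. Since noise can always be added, $\Delta_n$ is non-increasing. Model \eqref{heur} corresponds to $A^*A=\Gamma$. For a diagonal $A$, the inequality $A^*A\le\Gamma$ is a one-sided link condition.

\subsection{Asymptotic normality in total variation.}

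The estimator depends only on the basis and on $k$. For large $n$ put
\begin{equation}\label{tuning}
m:=\bigl\lceil n^{\frac{k-4}{k-2}}e^{-\sqrt{\log n}}\bigr\rceil,\quad
\kappa:=\frac1{\log n},\quad L:=\lceil\log n\rceil,\quad N:=\lfloor\kappa^3n\rfloor,\quad\gamma:=\kappa^5\sqrt n .
\end{equation}
Split the sample into blocks $J_1,J_2,J_3,I_1,\dots,I_L$ of size $N$ and a main block $I_0$ of size $n'=n(1-O(\kappa^2))$. The data in $J_1\cup J_2\cup J_3$ form the pilot sample $\cD$.

\paragraph{Projection.}
Let $\widehat\Gamma$ and $\widehat g$ be the averages of $X_i\otimes X_i$ and $Y_iX_i$ over $J_1=\{1,\dots,N\}$. Define
\[
\widetilde\beta:=(\widehat\Gamma+N^{-1/2}I)^{-1}\widehat g,\qquad
\Psi:={\rm span}\{\psi_1,\dots,\psi_m,X_1,\dots,X_m,\widetilde\beta\},
\]
and let $\widehat\Pi$ be the orthogonal projection of $L^2[0,1]$ onto $\Psi$. By the Gram--Schmidt procedure choose a basis $e_1,\dots,e_D$ of $\Psi$ which is orthonormal for the form $N^{-1}\sum_{i\in J_2}\ip{X_i,h}^2$. If this form is degenerate on $\Psi$, the estimators below are set to zero. Define $U:\R^D\to\Psi$ by $Ut=\sum_jt_je_j$.

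\paragraph{Thresholding.}
For $i\notin J_1\cup J_2$ let
\[
x_i:=U^*X_i,\qquad z_i:=(Y_i-\ip{\widetilde\beta,X_i})\,x_i,\qquad \bar z_i:=z_i\one\{\nm{z_i}\le\gamma\},
\]
and put $\widehat S:=N^{-1}\sum_{i\in J_3}\bar z_i\bar z_i^t+\kappa I$.

\paragraph{Inversion.}
With $H_l:=N^{-1}\sum_{i\in I_l}x_ix_i^t$ for $1\le l\le L$, let
\[
R_0:=I,\qquad R_l:=R_{l-1}(I-H_l),\qquad B:=R_0+R_1+\dots+R_L.
\]

\paragraph{Completion.}
Let $T'$ take the values $1$ and $-\kappa^{-2}$ with probabilities proportional to $1$ and $\kappa^6$. Draw independent copies $T_i$ of $T=T'/\E T'$, independently of the data. Then
\begin{equation}\label{T}
\E T=1,\qquad \E T^2=1+O(\kappa^2),\qquad \E T^3=0,\qquad |T|\le2\kappa^{-2}.
\end{equation}
With $u_i:=(\sqrt n/n')\,T_iB\bar z_i$ and an independent vector $\xi\sim\cN(0,I_D)$, define
\begin{equation}\label{est}
W:=\sum_{i\in I_0}u_i+\Bigl(\widehat S-\sum_{i\in I_0}u_iu_i^t\Bigr)_+^{1/2}\xi,\qquad
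\widehat\beta:=\widetilde\beta+n^{-1/2}UW,\qquad \widehat V:=U\widehat SU^*.
\end{equation}

Both $\widehat\Pi$ and $\widehat V$ are functions of $\cD$. We denote by $\Gamma_\Psi^{-1}$ the inverse of $\widehat\Pi\Gamma\widehat\Pi$ on $\Psi$, extended by zero on $\Psi^\perp$.

\begin{theo}\label{th:normal}
Let $k>k_*$. There is a sequence $\alpha_n\to0$, depending only on the constants in Assumption \ref{ass}, such that for every $P\in\cP$ the pilot sample has the following properties with probability at least $1-\alpha_n$:
\begin{itemize}
\item[(i)] $\tv\bigl(\cL(\widehat\beta\,|\,\cD),\ \cN(\widehat\Pi\beta,\widehat V/n)\bigr)\le\alpha_n$;
\item[(ii)] $n\nm{\beta-\widehat\Pi\beta}_\Gamma^2\le\alpha_n$;
\item[(iii)] $\widehat V$ is positive definite on $\Psi$, and $\nm{\Gamma^{1/2}(\widehat V-\Gamma_\Psi^{-1}\Sigma\Gamma_\Psi^{-1})\Gamma^{1/2}}\le2/\log n$.
\end{itemize}
\end{theo}

By (i) we observe a known linear image of $\beta$ in Gaussian noise of known covariance. By (ii) the discarded part of $\beta$ is below the noise level. By (iii) the covariance is, to first order, the sandwich covariance of least squares on $\Psi$. Since $\Psi$ contains $\psi_1,\dots,\psi_m$, the first $m$ coefficients of $\widehat\Pi\beta$ and $\beta$ coincide, and the next assertion follows at once.

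\begin{coro}\label{cor:pivot}
If $k>k_*$, then
\[
\sup_{P\in\cP}\tv\Bigl(\cL_P\bigl(\sqrt n\,[\widehat V]_{\underline m}^{-1/2}[\widehat\beta-\beta]_{\underline m}\bigr),\ \cN(0,I_m)\Bigr)\to0,
\]
where the statistic is defined arbitrarily if $[\widehat V]_{\underline m}$ is singular.
\end{coro}

\begin{rem}
The corollary gives asymptotically exact confidence regions of any shape for $n^{(k-4)/(k-2)-o(1)}$ coefficients of the slope. It needs neither a link condition nor the stability of the Galerkin scheme, which is assumed for consistency in Proposition 2.1 of \cite{CJ}. \hfill$\square$
\end{rem}

\subsection{The lower bound.}

With $k\le k_*$ moments the white noise model cannot be simulated, by this or any other method.

\begin{theo}\label{th:lower}
Let $Ah=(j^{-a}[h]_j)_{j\ge1}$, $d>1$ and $\eta\ge\eta_0$, where $\eta_0$ depends only on $k$.
\begin{itemize}
\item[(i)] If $k=k_*$, then $\liminf_n\Delta_n(c\,n^{-1/2})>0$ for every $c>0$.
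\item[(ii)] If $4<k<k_*$, then $\Delta_n(n^{-1/2+b})\to1$ for some $b>0$.
\end{itemize}
\end{theo}

\begin{rem}
In the proof, the information on $\beta$ is carried by rare large observations which lie in a hidden subspace. A statistic which ignores them misses the signal. A statistic which uses them has too much energy in that subspace to pass for white noise. The theorem concerns the simulation of the whole experiment, and does not assert that the rate for a particular loss deteriorates at $k_*$. \hfill$\square$
\end{rem}

\subsection{The upper bound.}

Let $\varepsilon_n^2:=(\sigma^2+2/\log n)/n$. With a further independent standard normal sequence $\xi'$ define
\begin{equation}\label{Zhat}
\widehat Z:=A\widehat\beta+\bigl(\varepsilon_n^2I-A\widehat VA^*/n\bigr)_+^{1/2}\xi'.
\end{equation}
The operator applied to $\xi'$ differs from $\varepsilon_nI$ by an operator of finite rank, so $\widehat Z$ is a well defined random sequence.

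\begin{theo}\label{th:upper}
If $k>k_*$, then for every $A$
\[
\sup_{P\in\cP_A}\tv\bigl(\cL_P(\widehat Z),\ \cN(A\beta,\varepsilon_n^2I)\bigr)\to0,
\]
and the convergence is uniform in $A$. In particular, in the setting of Theorem \ref{th:lower}, we have $\Delta_n(\varepsilon_n)\to0$ if and only if $k>k_*$.
\end{theo}

The statistic $\widehat Z$ uses only the basis, $k$, $A$ and $\sigma$. Hence a procedure which is adaptive in \eqref{wn} remains adaptive when it is applied to $\widehat Z$.

The noise level cannot be improved to first order. To state this, let $\cB\subset\cW_p^\rho$ be any set. Let $\ell(\beta,\cdot)$, $\beta\in\cB$, be measurable loss functions on any decision space, with values in $[0,1]$. Denote by $\mathcal R_n(\cB,\ell)$ the minimax risk of randomized procedures over $\{P\in\cP_A:\beta\in\cB\}$. Denote by $\mathcal R^{\rm wn}(\varepsilon,\cB,\ell)$ the minimax risk over $\cB$ in \eqref{wn}.

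\begin{coro}\label{cor:risk}
Let $k>k_*$ and $\eta\ge\E|\xi_1|^k$. Let $A$ be injective, and suppose that the eigenvalues of $A^*A$ are bounded by $d\,j^{-2a}$. Put $\underline\varepsilon_n^2:=(\sigma^2-2/\log n)/n$. Then, uniformly in $\cB$ and $\ell$,
\[
\mathcal R^{\rm wn}(\underline\varepsilon_n,\cB,\ell)-o(1)\ \le\ \mathcal R_n(\cB,\ell)\ \le\ \mathcal R^{\rm wn}(\varepsilon_n,\cB,\ell)+o(1).
\]
\end{coro}

\begin{rem}
The set $\cB$ need not be convex, and both $\cB$ and $\ell$ may depend on $n$. The corollary therefore covers tests, confidence sets, nonlinear functionals and support recovery, as well as estimation in any norm. For independent Gaussian errors, and under its own regularity conditions, the theorem of \cite{Me} is more precise in that the noise level is exactly $\sigma n^{-1/2}$. \hfill$\square$
\end{rem}

\section{Weighted risks and coordinatewise thresholding}\label{sec:ex}

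In this section $k>k_*$ and $Ah=(\upsilon_j^{1/2}[h]_j)_{j\ge1}$ for a positive non-increasing sequence $\upsilon$. Thus $\cP_A$ is defined by
\begin{equation}\label{link}
\nm h_\Gamma^2\ge\sum_j\upsilon_j[h]_j^2\qquad\text{for all }h.
\end{equation}
By the Heinz inequality, the link condition of \cite{CJ} implies \eqref{link} after division of $\upsilon$ by a constant. We do not need a reverse inequality.

\paragraph{Weighted risks.}
For positive weights $\omega$ let $\nm h_\omega^2=\sum_j\omega_j[h]_j^2$. Let $\cB\subset\cW_p^\rho$ be star-shaped about $0$. Denote by $r_n$ the minimax risk over $\cB$ for the loss $\nm\cdot_\omega^2$ in model \eqref{wn} with $\varepsilon=\sigma n^{-1/2}$, and suppose that $0<r_n<\infty$.

\begin{prop}\label{pr:const}
There are estimators $\check\beta$ such that for every $K>0$
\[
\limsup_{n\to\infty}\ \sup_{P\in\cP_A,\ \beta\in\cB}\E\min\bigl\{r_n^{-1}\nm{\check\beta-\beta}_\omega^2,\ K\bigr\}\le1.
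\]
\end{prop}

\begin{rem}
For $\cB=\cW_p^\rho$, truncating the series at any index $J$ gives
\[
r_n\le\frac{\sigma^2}n\sum_{j\le J}\frac{\omega_j}{\upsilon_j}+\rho\sup_{j>J}\omega_jj^{-2p}.
\]
So the rates of \cite{CJ} hold in probability under \eqref{link} alone. If $\sum_j\omega_j/\upsilon_j<\infty$ the rate is $1/n$. This is the parametric regime left open there, although we reach it with a different estimator. For $p>0$, $\upsilon_j=j^{-2a}$ and $\omega\equiv1$, the asymptotics of $r_n$ are given by Pinsker's theorem \cite{Pi}. Pinsker's constant is thus attained, for truncated losses, with errors that are merely uncorrelated with $X$. \hfill$\square$
\end{rem}

\paragraph{Coordinatewise thresholding.}
We apply soft thresholding as in \cite{DJKP,Do}. Put $[\check\beta]_j:=0$ for $j>n$, and
\[
[\check\beta]_j:=\upsilon_j^{-1/2}\,{\rm sign}(\widehat Z_j)\bigl(|\widehat Z_j|-\varepsilon_n\sqrt{2\log n}\bigr)_+,\qquad j\le n .
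\]

\begin{prop}\label{pr:thr}
With probability tending to one, uniformly over $\cP_A$,
\[
[\check\beta-\beta]_j^2\le\min\Bigl\{[\beta]_j^2,\ \frac{9\sigma^2\log n}{n\,\upsilon_j}\Bigr\}\qquad\text{for all }j\ge1 .
\]
\end{prop}

\begin{rem}
This is the bound familiar from a known diagonal operator in Gaussian noise. Here $\Gamma$ is unknown and need not be diagonal or sparse in the basis. The bound holds coordinate by coordinate, so it gives oracle inequalities for all norms $\nm\cdot_\omega$ simultaneously and, in a wavelet basis, for all Besov sequence norms. It provides the adaptation to sparsity asked for at the end of \cite{CJ}. \hfill$\square$
\end{rem}

\section{Concluding remarks and perspectives}\label{sec:concl}

Above $k_*$ moments, the normal equation alone makes the functional linear model as informative about $\beta$ as the white noise model. At or below $k_*$ the simulation is impossible.

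Total variation bounds transfer bounded losses only, and moments of an unbounded loss need a separate argument. The powers of $\log n$ in \eqref{tuning} were chosen to keep the proofs short and are not meant for practical sample sizes. We do not know the smallest possible inflation of the noise level, nor whether $m$ can be chosen without a lower bound on $k$.

Lemmas \ref{lem:compl} and \ref{lem:mart} below do not use the regression structure. It would be interesting to apply them to other linear moment equations with an unknown operator, such as instrumental regression.

\appendix
\section{Appendix: Proofs}

\subsection{Proofs of Section \ref{sec:gen}}

Throughout, $q:=k/2>2$ and $n$ is large. The letters $c,C$ denote positive constants. These constants, and all $O$ and $o$ terms, depend only on the constants in Assumption \ref{ass}. We write $\tO(b_n)$ for a quantity bounded by $Cb_n(\log n)^C$. For matrices these symbols refer to the operator norm. By \eqref{tuning},
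\begin{equation}\label{A:m}
m/n\le2e^{-\sqrt{\log n}}\,n^{-1/(q-1)},\qquad D\le2m+1.
\end{equation}
The condition $k>k_*$ is equivalent to $1/(2s)<(k-4)/(k-2)$, and hence implies $nm^{-2s}\le n^{-c}$. We often use the bound
\begin{equation}\label{A:shift}
\tv\bigl(\cN(v,S),\cN(v',S)\bigr)\le\tau^{-1/2}\nm{v-v'}\qquad\text{if }S\ge\tau I .
\end{equation}
The expectation of a random probability measure is the corresponding mixture. Lemmas \ref{lem:compl}--\ref{lem:pilot} are proved at the end of this subsection.

\paragraph{Proof of the asymptotic normality.}

\begin{proof}[Proof of Theorem \ref{th:normal}]
\emph{Step 1: the pilot sample.} By Lemma \ref{lem:pilot}, with probability $1-o(1)$,
\begin{equation}\label{A:pilot}
\nm{\widetilde\beta-\beta}_\Gamma^2\le n^{-1/2}\log^2n,\qquad\nm{\beta-\widehat\Pi\beta}_\Gamma^2\le Cm^{-2s}.
\end{equation}
This proves (ii). Given the block $J_1$, apply Lemma \ref{lem:trunc}(c) to the vectors $(\ip{X_i,f_j})_{j\le D}$, $i\in J_2$, where $(f_j)$ is a $\nm\cdot_\Gamma$-orthonormal basis of $\Psi$. With probability $1-o(1)$, the empirical form of $J_2$ lies between $(1-2\kappa^2)\nm\cdot_\Gamma^2$ and $(1+2\kappa^2)\nm\cdot_\Gamma^2$ on $\Psi$. Then $U$ is defined, and
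\[
H:=U^*\Gamma U=I+O(\kappa^2).
\]
Fix blocks $J_1,J_2$ with these properties. The remaining triples $(x_i,z_i,\bar z_i)$ are independent copies of a triple $(x,z,\bar z)$, with $\E xx^t=H$ and $z=(\sigma\epsilon+\ip{\beta-\widetilde\beta,X})x$. By \eqref{mom} and H\"older's inequality, for $t\in\R^D$,
\begin{equation}\label{A:mom}
\E|\ip{x,t}|^k\le C\nm t^k,\qquad\E|\ip{z,t}|^q\le C\nm t^q,\qquad \E zz^t=S_0+\tO(n^{-1/4}),
\end{equation}
where $S_0:=U^*\Sigma U=O(1)$.

Let $\beta^\Psi$ be the Galerkin solution, that is, the $\nm\cdot_\Gamma$-orthogonal projection of $\beta$ onto $\Psi$. Since $\widetilde\beta\in\Psi$, we can write $\beta^\Psi-\widetilde\beta=U\delta$, and $\nm{U\delta}_\Gamma\le\nm{\beta-\widetilde\beta}_\Gamma$. The normal equation gives
\begin{equation}\label{A:delta}
\E z=U^*\Gamma(\beta-\widetilde\beta)=H\delta,\qquad\nm\delta^2=\tO(n^{-1/2}).
\end{equation}
By Lemma \ref{lem:trunc}(a) and \eqref{A:m},
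\begin{equation}\label{A:bias}
\sqrt n\,\nm{\E\bar z-H\delta}=\tO\bigl(\sqrt n\,(m/n)^{(q-1)/2}\bigr)=\tO\bigl(e^{-c\sqrt{\log n}}\bigr),\qquad
\E\bar z\bar z^t=S_0+O(\kappa^2).
\end{equation}
Lemma \ref{lem:trunc}(b) for the block $J_3$ shows that, with probability $1-o(1)$,
\begin{equation}\label{A:S}
\widehat S=S_0+\kappa I+O(\kappa^2).
\end{equation}
We have $\Gamma_\Psi^{-1}=UH^{-1}U^*$, and therefore
\[
\widehat V-\Gamma_\Psi^{-1}\Sigma\Gamma_\Psi^{-1}=U(\widehat S-H^{-1}S_0H^{-1})U^*=U(\kappa I+O(\kappa^2))U^*.
\]
As $\nm{\Gamma^{1/2}U}^2=\nm H$ and $\widehat S\ge\kappa I$, this proves (iii). From now on we condition on a pilot sample with all the above properties.

\emph{Step 2: the main block.} By Lemma \ref{lem:trunc}(c) and a union bound, the event
\[
\Omega:=\Bigl\{\max_{1\le l\le L}\nm{H_l-H}\le2\kappa^2\Bigr\}
\]
has probability $1-o(1)$. On $\Omega$ we have $\nm{R_l}\le(C\kappa^2)^l$. Hence $B=I+O(\kappa^2)$, $\nm{R_l}\le1$ for all $l$, and $\nm{R_L}\le1/n$.

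Fix blocks $I_1,\dots,I_L$ in $\Omega$. We apply Lemma \ref{lem:compl} to the vectors $u_i$, $i\in I_0$, with $S=\widehat S$ and $\tau=\kappa/2$. Let $u,u'$ be two of these vectors. By \eqref{T}, $\nm u\le C\kappa^3\le\sqrt\tau/2$ and $\E\ip{u,t}^3=0$ for all $t$. By Lemma \ref{lem:trunc}(b), \eqref{T} and \eqref{A:bias}, we have $\sum u_iu_i^t=S_0+O(\kappa^2)$ with probability $1-o(1)$. In that case \eqref{A:S} gives $\widehat S-\sum u_iu_i^t\ge\tau I$. Next, \eqref{A:delta} and \eqref{A:bias} give
\[
n'\nm{\E u}^2\le C\nm{\E\bar z}^2=\tO(n^{-1/2}).
\]
Let $r=\min(q,4)$. By \eqref{A:mom}, $\E|\ip{u,t}|^r=\tO(n^{-r/2})\nm t^r$ and $\E\nm u^r=\tO((m/n)^{r/2})$. Since $|\ip{u,u'}|\le1$,
\[
n'\bigl(\E\ip{u,u'}^4\bigr)^{1/2}\le n\bigl(\E|\ip{u,u'}|^r\bigr)^{1/2}=\tO(n^{1-r/2}m^{r/4}).
\]
If $q\ge4$, this is $\tO(m/n)$. If $q<4$, it is $\tO(n^{-(q-2)^2/(4q-4)})$ by \eqref{A:m}. Thus all terms in Lemma \ref{lem:compl} tend to zero. Finally $n'\E u=\sqrt nB\E\bar z$, so \eqref{A:shift} and \eqref{A:bias} yield
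\begin{equation}\label{A:step2}
\tv\bigl(\cL(W\,|\,\cD,I_1,\dots,I_L),\ \cN(\sqrt nBH\delta,\widehat S)\bigr)=o(1)\qquad\text{uniformly on }\Omega.
\end{equation}

\emph{Step 3: the inversion blocks.} Since $\sum_{l=1}^LR_{l-1}H_l=I-R_L$,
\[
BH-I=\sum_{l=1}^LR_{l-1}(H-H_l)-R_L(I-H).
\]
For $i\in I_l$, $1\le l\le L$, put
\[
v_i:=\frac{\sqrt n}N\,\one\{\nm{R_{l-1}}\le1\}\,R_{l-1}(H-x_ix_i^t)\delta .
\]
On $\Omega$ we have $\nm{\sqrt nBH\delta-\sqrt n\delta-\sum v_i}\le n^{-1/2}$. Taken block after block, the $v_i$ are martingale differences. Denote conditional expectation given the past by $\E_{i-1}$. By \eqref{A:mom} and the Cauchy--Schwarz inequality,
\[
\E_{i-1}\nm{v_i}^q\le C\Bigl(\frac{\sqrt{nD}\,\nm\delta}N\Bigr)^q,\qquad
0\le\E_{i-1}v_iv_i^t\le C\,\frac{n\nm\delta^2}{N^2}\,I_D .
\]
There are at most $n$ terms, and $\nm{I_D}_{\rm HS}=\sqrt D$. Lemma \ref{lem:mart} with $\tau=\kappa$ and \eqref{A:delta} give
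\[
\tv\Bigl(\E\,\cN\bigl(\textstyle\sum v_i,\widehat S\bigr),\ \cN(0,\widehat S)\Bigr)
=\tO\bigl(n^{1-q/4}(m/n)^{q/2}+(m/n)^{1/2}\bigr).
\]
This tends to zero, because $(m/n)^{q/2}\le n^{-1/2}$ by \eqref{A:m} and $q>2$. Averaging \eqref{A:step2} over the blocks $I_1,\dots,I_L$ and using \eqref{A:shift}, we obtain
\[
\tv\bigl(\cL(W\,|\,\cD),\ \cN(\sqrt n\delta,\widehat S)\bigr)=o(1).
\]

\emph{Step 4: the center.} Write $\widehat\Pi\beta-\widetilde\beta=U\delta'$. Then $U(\delta-\delta')=\beta^\Psi-\widehat\Pi\beta$ is the $\nm\cdot_\Gamma$-orthogonal projection of $\beta-\widehat\Pi\beta$ onto $\Psi$. By \eqref{A:pilot}, $n\nm{\delta-\delta'}^2/\kappa=\tO(nm^{-2s})=o(1)$. So \eqref{A:shift} allows us to replace $\delta$ by $\delta'$. The map $w\mapsto\widetilde\beta+n^{-1/2}Uw$ sends $W$ to $\widehat\beta$ and $\cN(\sqrt n\delta',\widehat S)$ to $\cN(\widehat\Pi\beta,\widehat V/n)$. This proves (i).
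\end{proof}

\paragraph{Proof of the lower bound.}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{Step 1: a family of laws.} Let $M\to\infty$ be an even integer and $t\to\infty$ a real number, both chosen in Step 2, and put $\pi:=t^{-k}$. Identify the block of coordinates $M+1,\dots,2M$ with $\R^M$. Let $E\subset\R^M$ be a subspace of dimension $M/2$, with orthogonal projection $\Pi_E$, and let $\mu\in E$ be a unit vector.

Let $\zeta$ be symmetric, with $|\zeta|=t$ with probability $\pi$ and $|\zeta|=1$ otherwise. Given $\zeta$, draw
\[
w\sim\cN(\mu,\Pi_E)\ \text{ if }|\zeta|=t,\qquad w\sim\cN\bigl(0,(1-\pi)^{-1}I_M\bigr)\ \text{ if }|\zeta|=1.
\]
Let $x$ be the sequence which equals $\zeta w$ on the block and has independent $\cN(0,1)$ entries elsewhere, independent of $(\zeta,w)$. Define the centered variables
\[
X:=\sum_jj^{-a}x_j\psi_j,\qquad Y:=\sigma\zeta/2 .
\]
The covariance of $x$ is $I+\pi t^2(\Pi_E+\mu\mu^t)$, and $\E[Yx]=\sigma\pi t^2\mu/2$. Hence $A^*A\le\Gamma\le(1+2\pi t^2)A^*A$, and the normal equation is solved by
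\[
A\beta=\theta\mu,\qquad\theta:=\frac{\sigma\pi t^2}{2+4\pi t^2}\to0 .
\]
The eigenvalue condition holds for large $n$, since $d>1$. Because $\pi t^k=1$, we have $\E|\ip{x,v}|^k\le C_k\nm v^k$ for all $v\in\ell^2$, with $C_k$ depending only on $k$. The error is $\epsilon=\zeta/2-\theta\ip{\mu,x}/\sigma$. So \eqref{mom} holds for large $n$, with a constant $\eta_0$ depending only on $k$. Moreover $\E[\zeta^2\ip{x,v}^2]\le(1+2\pi t^4)\nm v^2$ and $\pi t^4\to0$. Therefore $\E[\epsilon^2\ip{x,v}^2]\le(1/4+o(1))\nm v^2$, which gives \eqref{norm}. Thus, for large $n$, all these laws belong to $\cP_A$ provided that
\begin{equation}\label{A:ball}
(2M)^{2s}\theta^2\le\rho .
\end{equation}

\emph{Step 2: the parameters.} For the noise level $\varepsilon$ under consideration put
\[
K_n:=\theta/\varepsilon,\qquad\nu_n:=n\pi/\sqrt M .
\]
In case (i) we have $\varepsilon=cn^{-1/2}$ and $1/(2s)=(k-4)/(k-2)$. Take $M=2\lceil n^{1/(2s)}\rceil$ and $t^2=c_1\sqrt{n/M}$. Then $\sqrt n\,\pi t^2\to c_2:=(\sqrt2/c_1)^{(k-2)/2}$, and so
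\[
K_n\to K:=\frac{\sigma c_2}{2c},\qquad\nu_n\to\nu:=\frac{c_2}{c_1}>0 .
\]
Fix $c_1$ so large that \eqref{A:ball} holds eventually and $K>3\nu$.

In case (ii) we have $\varepsilon=n^{-1/2+b}$. Take $M=2\lceil n^{(1-6b)/(2s)}\rceil$ and define $t$ by $\pi t^2=n^{-1/2+2b}$. Then \eqref{A:ball} holds eventually, and $K_n$ is of order $n^b$. As $b\to0$, the exponents of $n$ in $n\pi$ and in $\sqrt M$ tend to $(k-4)/(2k-4)$ and $1/(4s)$. The first limit is smaller than the second, because $k<k_*$. For small $b$ we therefore have $\nu_n\to\nu:=0$ and $K_n^2=o(\sqrt M)$.

In both cases $n\pi\to\infty$, $\nu_n\to\nu<\infty$ and $K_n^2=o(\sqrt M)$.

\emph{Step 3: two test statistics.} Fix one pair $(E_0,\mu_0)$ and let $(E,\mu)=(OE_0,O\mu_0)$, where $O$ is a Haar distributed orthogonal matrix. For $y\in\R^M$ put
\[
\Lambda_1:=\frac{2\nm{\Pi_Ey}^2-\nm y^2}{\sqrt M},\qquad\Lambda_2:=\ip{y,\mu}.
\]
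If $y$ is the block of $Z/\varepsilon$ in model \eqref{wn}, then $y\sim\cN(K_n\mu,I_M)$ given $O$. Consequently
\begin{equation}\label{A:target}
\nm y^2/M\to1\text{ in probability},\qquad\Lambda_1\Rightarrow\cN(0,2),\qquad\Lambda_2\sim\cN(K_n,1).
\end{equation}

Now let $y$ be the block of $\widetilde Z/\varepsilon$, for an arbitrary randomized statistic $\widetilde Z$. The total variation distance between the two joint laws of $(O,y)$ is at most the supremum in \eqref{def}. Let $r$ be the number of observations with $|\zeta_i|=t$, so that $r/(n\pi)\to1$ in probability. Generate their vectors $w_i$ as $Ow_i^0$, where $w_i^0\sim\cN(\mu_0,\Pi_{E_0})$ independently of $O$. Let $F_0\subset E_0$ be the span of the $w_i^0$, and let $F=OF_0$.

Write $w_i^0=(1+g_i)\mu_0+w_i'$, where the $g_i$ are standard normal and the $w_i'$ are standard normal in $E_0\cap\mu_0^\perp$. We use the following bound \cite[Theorem II.13]{DS}: for $n_2\le n_1$, all singular values of an $n_1\times n_2$ standard Gaussian matrix are within $\sqrt{n_2}+z$ of $\sqrt{n_1}$, with probability at least $1-2e^{-z^2/2}$. Since $r=o_P(M)$, it gives, uniformly in $h\in\R^r$,
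\[
\Bigl\|\sum h_iw_i^0\Bigr\|^2\ge\Bigl\|\sum h_iw_i'\Bigr\|^2\ge(1-o_P(1))\frac M2\nm h^2 .
\]
On the other hand, $\ip{\sum h_iw_i^0,\mu_0}^2\le\nm h^2\sum(1+g_i)^2=(2+o_P(1))\,n\pi\nm h^2$. Hence, with probability tending to one,
\begin{equation}\label{A:proj}
\nm{\Pi_F\mu}^2=\nm{\Pi_{F_0}\mu_0}^2\le5n\pi/M .
\end{equation}

Let $\mathcal G$ be generated by the sample, the vectors $w_i^0$ and the randomization. Then $y$ and $F$ are $\mathcal G$-measurable. Given $\mathcal G$, the matrix $O$ is known on $F_0$ and is a uniformly distributed isometry from $F_0^\perp$ onto $F^\perp$. So $O^t\Pi_{F^\perp}y=\nm{\Pi_{F^\perp}y}\,v$, where, given $\mathcal G$, the vector $v$ is uniform on the unit sphere of $F_0^\perp$. (If $\Pi_{F^\perp}y=0$, draw such a $v$ separately.) Define $G_1,G_2$ by
\[
\sqrt M\,(2\nm{\Pi_{E_0}v}^2-1)=\sqrt2\,G_1-\nu,\qquad G_2=\sqrt M\ip{v,\mu_0}.
\]
Given $\mathcal G$, the variable $2\nm{\Pi_{E_0}v}^2-1$ has the law of $(\chi-\chi')/(\chi+\chi')$, where $\chi,\chi'$ are independent chi-square variables with $M/2-r$ and $M/2$ degrees of freedom. Also $r/\sqrt M\to\nu$ and $\nm{\Pi_{F_0}\mu_0}\to0$ in probability. Therefore the conditional law of each of $G_1,G_2$ converges weakly to $\cN(0,1)$, in probability.

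Put $Q:=\nm{\Pi_Fy}^2/\sqrt M$ and $Q':=\nm{\Pi_{F^\perp}y}^2/M$. Both are $\mathcal G$-measurable. Since $F\subset E$, and by \eqref{A:proj}, with probability tending to one
\begin{equation}\label{A:repr}
\Lambda_1=Q+Q'(\sqrt2\,G_1-\nu),\qquad\Lambda_2\le\sqrt{5\nu_nQ}+\sqrt{Q'}\,G_2 .
\end{equation}

\emph{Step 4: conclusion.} In case (i), suppose that $\Delta_n(\varepsilon)\to0$ along a subsequence. Then \eqref{A:target} holds along it for suitable statistics $\widetilde Z$. As $Q'\le\nm y^2/M$, the first relation in \eqref{A:repr} gives $Q=O_P(1)$, and hence $Q'\to1$ in probability. For every real $z$ it follows that
\[
e^{-z^2}+o(1)=\E e^{{\rm i}z\Lambda_1}=e^{-z^2}\,\E e^{{\rm i}z(Q-\nu)}+o(1).
\]
Thus $Q\to\nu$ in probability. The second relation in \eqref{A:repr} now gives $\Lambda_2\le\sqrt5\,\nu+G_2+o_P(1)$, so that $\limsup\PP(\Lambda_2>3\nu)\le1/2$. This contradicts $\Lambda_2\Rightarrow\cN(K,1)$ with $K>3\nu$.

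In case (ii), consider the event
\[
\{\nm y^2\le2M,\quad\Lambda_1\le K_n,\quad\Lambda_2\ge K_n/2\}.
\]
By \eqref{A:target} its probability tends to one in the white noise model. For any sequence of statistics $\widetilde Z$, the first two inequalities and \eqref{A:repr} imply $Q\le K_n+O_P(1)$, and then $\Lambda_2\le o_P(\sqrt{K_n})+O_P(1)$. So the probability of the event tends to zero, and $\Delta_n(\varepsilon)\to1$.
\end{proof}

\paragraph{Proof of the upper bound.}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Fix a pilot sample as in Theorem \ref{th:normal}. By \eqref{norm}, $\Gamma_\Psi^{-1}\Sigma\Gamma_\Psi^{-1}\le\sigma^2\Gamma_\Psi^{-1}$, and $\Gamma^{1/2}\Gamma_\Psi^{-1}\Gamma^{1/2}$ is an orthogonal projection. Hence (iii) and $A^*A\le\Gamma$ give
\[
\nm{A\widehat VA^*}=\nm{A\widehat V^{1/2}}^2\le\nm{\Gamma^{1/2}\widehat V\Gamma^{1/2}}\le\sigma^2+2\kappa=n\varepsilon_n^2 .
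\]
The positive part in \eqref{Zhat} can therefore be omitted. By (i), $\cL(\widehat Z|\cD)$ is within $\alpha_n$ of $\cN(A\widehat\Pi\beta,\varepsilon_n^2I)$. By \eqref{A:shift} and (ii), this law is within $\sqrt{\alpha_n}/\sigma$ of $\cN(A\beta,\varepsilon_n^2I)$. Averaging over $\cD$ gives the bound $2\alpha_n+\sqrt{\alpha_n}/\sigma$. The last assertion follows from Theorem \ref{th:lower} and the monotonicity of $\Delta_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
For the upper bound, apply white noise procedures to $\widehat Z$.

For the lower bound, note that $\cP_A$ contains the laws for which $X$ is centered Gaussian with covariance $\Gamma=A^*A$ and $\epsilon\sim\cN(0,1)$ is independent of $X$. It suffices to simulate a sample from these laws, given $Z$ at level $\underline\varepsilon_n$. Let $\Psi$ now be spanned by $\psi_1,\dots,\psi_m$ and the first $m$ eigenfunctions of $\Gamma$. Its Galerkin solution satisfies $\nm{\beta-\beta^\Psi}_\Gamma^2\le d\rho\,m^{-2s}$. Let $f_1,\dots,f_D$ be a $\nm\cdot_\Gamma$-orthonormal basis of $\Psi$. The vector $w=(\ip{Z,Af_j})_{j\le D}$ is Gaussian with covariance $\underline\varepsilon_n^2I$, and its mean is the coordinate vector of $\beta^\Psi$.

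Draw $X_1,\dots,X_n$ and $\xi\sim\cN(0,I_n)$ independently, let $\mathbf X=(\ip{X_i,f_j})_{i,j}$, and take as responses
\[
\mathbf Xw+(\sigma^2I_n-\underline\varepsilon_n^2\mathbf X\mathbf X^t)_+^{1/2}\xi .
\]
The matrix $\mathbf X$ is standard Gaussian and $D\le2m$. By the singular value bound quoted above, $\underline\varepsilon_n^2\nm{\mathbf X}^2\le\sigma^2$ with probability $1-o(1)$. On this event the responses have, given the $X_i$, exactly the law corresponding to the slope $\beta^\Psi$. The Kullback--Leibler divergence between samples with slopes $\beta$ and $\beta^\Psi$ is $n\nm{\beta-\beta^\Psi}_\Gamma^2/(2\sigma^2)=o(1)$. Pinsker's inequality completes the proof.
\end{proof}

\paragraph{Technical assertions.}
The first two lemmas are non-asymptotic and hold in every dimension $D$.

\begin{lem}\label{lem:compl}
Let $u_1,u_2,\dots$ be i.i.d.\ in $\R^D$ with mean $\mu$. Suppose that $\nm{u_1}\le\sqrt\tau/2$ and $\E\ip{u_1,t}^3=0$ for all $t$. Let $S\ge0$ be a fixed matrix, and put $S_n:=S-\sum_{i\le n}u_iu_i^t$. Then, for an absolute constant $C$,
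\[
\tv\Bigl(\E\,\cN\bigl(\textstyle\sum_{i\le n}u_i,(S_n)_+\bigr),\ \cN(n\mu,S)\Bigr)
\le\PP(S_n\not\ge\tau I)+Cn\Bigl\{\dfrac{\nm\mu^2}\tau+\dfrac{(\E\ip{u_1,u_2}^4)^{1/2}}{\tau^2}\Bigr\}.
\]
\end{lem}

\begin{proof}
By scaling we may take $\tau=1$. We first treat one summand. Let $\varphi=\cN(0,I)$, and for $\nm u\le1/2$ let $f_u$ be the density of $\cN(u,I-uu^t)$ with respect to $\varphi$. We have $f_0=1$. For $u\ne0$, the function $f_u(y)$ is bounded and depends only on $\ip{y,u}$, and
\[
\int e^{\ip{t,y}-\nm t^2/2}f_u(y)\,\varphi(dy)=\exp\bigl(\ip{t,u}-\ip{t,u}^2/2\bigr).
\]
Write $e^{z-z^2/2}=\sum_jc_jz^j$, so that $c_0=c_1=1$ and $c_2=0$. Let $h_j$ be the Hermite polynomials, defined by $e^{zy-z^2/2}=\sum_jz^jh_j(y)/j!$. Comparing coefficients gives
\[
f_u(y)=\sum_{j\ge0}c_j\nm u^j\,h_j(\ip{y,u}/\nm u)\qquad\text{in }L^2(\varphi).
\]
Cauchy's estimate on the circle of radius $\sqrt j$ yields $|c_j|\le j^{-j/2}e^{\sqrt j+j/2}$. Hence $j!\,c_j^2\le e^{j+2\sqrt j}$, and $\sum_jj!\,c_j^24^{-j}<\infty$. For unit vectors $v,v'$ we have
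\[
\int h_j(\ip{y,v})h_l(\ip{y,v'})\,\varphi(dy)=j!\,\ip{v,v'}^j\,\one\{j=l\}.
\]
It follows that
\[
\nm{\E f_{u_1}-1-\ip{\mu,\cdot}}_{L^2(\varphi)}^2=\sum_{j\ge3}j!\,c_j^2\,\E\ip{u_1,u_2}^j\le C\,\E\ip{u_1,u_2}^4 .
\]
Here the term $j=3$ vanishes, as one sees by conditioning on $u_2$, and we used $|\ip{u_1,u_2}|\le1/4$. The density of $\cN(\mu,I)$ with respect to $\varphi$ differs from $1+\ip{\mu,\cdot}$ by a function of squared norm $e^{\nm\mu^2}-1-\nm\mu^2\le\nm\mu^4$. Therefore
\begin{equation}\label{A:one}
\tv\bigl(\E\,\cN(u_1,I-u_1u_1^t),\ \cN(\mu,I)\bigr)\le C\bigl\{\nm\mu^2+(\E\ip{u_1,u_2}^4)^{1/2}\bigr\}.
\end{equation}

We now exchange the summands one at a time. For $0\le j\le n$ put
\[
a_j:=\sum_{i\le j}u_i+(n-j)\mu,\qquad S_j:=S-\sum_{i\le j}u_iu_i^t,\qquad G_j:=\cN(a_j,(S_j)_+).
\]
The events $\Omega_j:=\{S_j\ge I\}$ decrease with $j$. So
\[
G^*:=G_0+\sum_{j=1}^n\one_{\Omega_{j-1}}(G_j-G_{j-1})
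\]
is a random probability measure, equal to $G_n$ on $\Omega_n$. Hence $\tv(\E G_n,\E G^*)\le\PP(\Omega_n^c)$. On $\Omega_{j-1}$, the measures $G_j$ and $G_{j-1}$ are the convolutions of $\cN(a_{j-1}-\mu,S_{j-1}-I)$ with $\cN(u_j,I-u_ju_j^t)$ and with $\cN(\mu,I)$, respectively. The common factor and the event $\Omega_{j-1}$ are independent of $u_j$, and convolution does not increase $\tv$. Thus $\tv(\E G^*,G_0)$ is at most $n$ times the left side of \eqref{A:one}.
\end{proof}

\begin{lem}\label{lem:mart}
Let $v_1,\dots,v_n$ be martingale differences in $\R^D$, and let $q\ge2$. Suppose that $\E_{i-1}\nm{v_i}^q\le b_1$ and $\nm{\E_{i-1}v_iv_i^t}_{\rm HS}\le b_2$ almost surely. Then for every fixed $S\ge\tau I$,
\[
\tv\Bigl(\E\,\cN\bigl(\textstyle\sum_iv_i,S\bigr),\ \cN(0,S)\Bigr)\le n\bigl(2b_1\tau^{-q/2}+b_2\tau^{-1}\bigr).
\]
\end{lem}

\begin{proof}
By scaling and convolution we may take $S=I$ and $\tau=1$. By telescoping and conditioning on the past, it suffices to treat one centered vector $v$. Let $\bar v=v\one\{\nm v\le1\}$. Both $\PP(v\ne\bar v)$ and $\nm{\E\bar v}$ are at most $b_1$. With an independent copy $\bar v'$, the chi-square divergence of $\E\,\cN(\bar v,I)$ from $\cN(0,I)$ equals
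\[
\E e^{\ip{\bar v,\bar v'}}-1\le\nm{\E\bar v}^2+\nm{\E\bar v\bar v^t}_{\rm HS}^2\le b_1^2+b_2^2 .
\]
We used $e^z\le1+z+z^2$ for $|z|\le1$, and $0\le\E\bar v\bar v^t\le\E vv^t$. The total variation distance is at most the square root of this divergence.
\end{proof}

\begin{lem}\label{lem:trunc}
Let $w,w_1,w_2,\dots$ be i.i.d.\ in $\R^D$, with $D\le2m+1$, and independent of the multipliers $T_i$. Suppose that $\E|\ip{w,t}|^r\le K\nm t^r$ for all $t$, where $r>2$ and $K$ are fixed. Put $\bar w_i=w_i\one\{\nm{w_i}\le\gamma\}$. For large $n$ the following hold.
\begin{itemize}
\item[(a)] $\E\nm w^r\le KD^{r/2}$, and $\E[|\ip{w,t}|^j\one\{\nm w>\gamma\}]\le K(\sqrt D/\gamma)^{r-j}$ for $\nm t=1$ and $j=0,1,2$.
\item[(b)] Each of $N^{-1}\sum_{i\le N}\bar w_i\bar w_i^t$ and $(n')^{-1}\sum_{i\le n'}T_i^2\bar w_i\bar w_i^t$ is within $\kappa^2$ of its expectation, with probability at least $1-1/n$.
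\item[(c)] If $r=k$, then $\nm{N^{-1}\sum_{i\le N}w_iw_i^t-\E ww^t}\le2\kappa^2$ with probability at least $1-n^{-c}$.
\end{itemize}
\end{lem}

\begin{proof}
The first bound in (a) is Minkowski's inequality in $L^{r/2}$. The second follows from it by the inequalities of Markov and H\"older.

For i.i.d.\ vectors with $\nm{y_i}\le b$ and $\nm{\E y_1y_1^t}\le K'$, the matrix Bernstein inequality \cite[Theorem 1.4]{Tr} gives
\[
\PP\Bigl(\Bigl\|\frac1l\sum_{i\le l}y_iy_i^t-\E y_1y_1^t\Bigr\|\ge z\Bigr)\le2D\exp\Bigl(-\frac{lz^2}{2b^2(K'+z/3)}\Bigr).
\]
Take $z=\kappa^2$, and $(l,b)=(N,\gamma)$ or $(l,b)=(n',2\kappa^{-2}\gamma)$. In both cases the bound is at most $2D\exp(-c\log^2n)$, which proves (b).

If $r=k$, then (a) and \eqref{A:m} give $N\,\PP(\nm w>\gamma)=\tO(n^{-2/(k-2)})$ and $\E(w_1w_1^t-\bar w_1\bar w_1^t)=\tO(n^{-1})$. So (c) follows from (b).
\end{proof}

The second bound in the next lemma is obtained by the small-ball method \cite{Men}. For Gaussian vectors, sharp results on random sections of ellipsoids are given in \cite{HKNPU}.

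\begin{lem}\label{lem:pilot}
The bounds \eqref{A:pilot} hold with probability $1-o(1)$, uniformly over $\cP$.
\end{lem}

\begin{proof}
By \eqref{mom} and Minkowski's inequality, $\E\nm X^4\le\eta({\rm tr}\,\Gamma)^2\le C$. Let $\lambda=N^{-1/2}$ and $w=\widehat g-\widehat\Gamma\beta-\lambda\beta$. Then $\E\nm w^2\le C/N$ and $\E\nm{\widehat\Gamma-\Gamma}^2\le C/N$. Since $\widetilde\beta-\beta=(\widehat\Gamma+\lambda I)^{-1}w$,
\[
\nm{\widetilde\beta-\beta}_\Gamma^2\le\frac{\nm w^2}\lambda+\nm{\widehat\Gamma-\Gamma}\frac{\nm w^2}{\lambda^2}=O_P(N^{-1/2}).
\]
This proves the first bound, because $N^{-1/2}=o(n^{-1/2}\log^2n)$.

Now let $\lambda=C_1m^{-2a}$, $\mathcal H=\{h:\nm h_\Gamma=1,\ \lambda\nm h^2\le1\}$ and $\phi(z)=\min(|z|,1)$. We claim that, with probability $1-o(1)$, no $h\in\mathcal H$ is orthogonal to all of $X_1,\dots,X_m$. We may assume that $\mathcal H$ is not empty. The Paley--Zygmund inequality gives $\E\phi(\ip{X,h})\ge1/(4\eta)$ on $\mathcal H$. Put
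\[
F:=\sup_{h\in\mathcal H}\Bigl\{\E\phi(\ip{X,h})-\frac1m\sum_{i\le m}\phi(\ip{X_i,h})\Bigr\}.
\]
On $\mathcal H$ we have $\ip{(\Gamma+\lambda I)h,h}\le2$. With independent random signs $\zeta_i$, symmetrization and contraction \cite[Chapter 11]{BLM} yield
\[
\E F\le2\sqrt2\;\E\Bigl\|(\Gamma+\lambda I)^{-1/2}\frac1m\sum_{i\le m}\zeta_iX_i\Bigr\|
\le\Bigl(\frac8m\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\Bigr)^{1/2}\le C\,C_1^{-1/(4a)}.
\]
Fix $C_1$ such that this is at most $1/(8\eta)$. By the bounded differences inequality, $\PP(F\ge1/(4\eta))\le\exp(-m/(32\eta^2))$. This proves the claim.

On this event, every $h$ orthogonal to $X_1,\dots,X_m$ satisfies $\nm h_\Gamma^2\le\lambda\nm h^2$. We apply this to $h=\beta-\widehat\Pi\beta$. Since $\Psi$ contains $\psi_1,\dots,\psi_m$, we have $\nm h^2\le\sum_{j>m}[\beta]_j^2\le\rho m^{-2p}$, and the second bound follows.
\end{proof}

\subsection{Proofs of Section \ref{sec:ex}}

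\begin{proof}[Proof of Proposition \ref{pr:const}]
Let $f_n$ be an estimator with maximal risk at most $(1+1/n)r_n$ in \eqref{wn} at level $\sigma n^{-1/2}$. Put $c_n=\sqrt n\,\varepsilon_n/\sigma$, so that $c_n\ge1$ and $c_n\to1$. If $Z$ has level $\varepsilon_n$ and parameter $\beta\in\cB$, then $Z/c_n$ has level $\sigma n^{-1/2}$ and parameter $\beta/c_n\in\cB$. Hence $c_nf_n(Z/c_n)$ has risk at most $c_n^2(1+1/n)r_n$. Take $\check\beta=c_nf_n(\widehat Z/c_n)$ and apply Theorem \ref{th:upper} to the truncated loss.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:thr}]
By Theorem \ref{th:upper} we may replace $\widehat Z$ by $A\beta+\varepsilon_n\xi$. The event $\max_{j\le n}|\xi_j|\le\sqrt{2\log n}$ has probability tending to one. On it, for $j\le n$, the thresholded value lies between $0$ and $\upsilon_j^{1/2}[\beta]_j$, and is within $2\varepsilon_n\sqrt{2\log n}$ of the latter. Since $8n\varepsilon_n^2\le9\sigma^2$ for large $n$, this proves the assertion for $j\le n$.

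For $j>n$, \eqref{link} and the Courant--Fischer principle give $\upsilon_j\le\lambda_j\le d\,n^{-2a}$. Thus $\upsilon_j[\beta]_j^2\le d\rho\,n^{-2a}=o(1/n)$. For large $n$ the minimum is therefore equal to $[\beta]_j^2$, which is the squared error of $[\check\beta]_j=0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABH} Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. \emph{J. Mach. Learn. Res.} 18.

\bibitem{Bo} Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.

\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem{BL} Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24, 2384--2398.

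\bibitem{CY} Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.} 107, 1201--1216.

\bibitem{CJ} Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. \emph{J. Multivariate Anal.} 101, 395--408. arXiv:0806.0533.

\bibitem{CKR} Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. Preprint.

\bibitem{CoJ} Comte, F. and Johannes, J. (2012). Adaptive functional linear regression. \emph{Ann. Statist.} 40, 2765--2797.

\bibitem{CKS} Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. \emph{Ann. Statist.} 37, 35--72.

\bibitem{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.

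\bibitem{Do} Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.} 2, 101--126.

\bibitem{DJKP} Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? \emph{J. Roy. Statist. Soc. B} 57, 301--369.

\bibitem{GN} Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. \emph{Math. Methods Statist.} 11, 1--36.

\bibitem{HH} Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35, 70--91.

\bibitem{HKNPU} Hinrichs, A., Krieg, D., Novak, E., Prochno, J. and Ullrich, M. (2021). Random sections of ellipsoids and the power of random information. \emph{Trans. Amer. Math. Soc.} 374.

\bibitem{JS} Johannes, J. and Schenk, R. (2011). Adaptive estimation of linear functionals in functional linear models. arXiv:1112.2855.

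\bibitem{Ling} Ling, Z. (2026). The multivariate Berry--Esseen theorem with an absolute constant. arXiv:2611.02195.

\bibitem{LMNR} Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. Preprint.

\bibitem{Ma} Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. \emph{Ann. Statist.} 21, 255--285.

\bibitem{McL} McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.

\bibitem{Me} Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. \emph{Ann. Statist.} 39, 1471--1495.

\bibitem{Men} Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62.

\bibitem{PWX} Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52.

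\bibitem{Pi} Pinsker, M. S. (1980). Optimal filtering of square integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 120--133.

\bibitem{Re} Rei\ss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.} 36, 1957--1982.

\bibitem{Tr} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\bibitem{Wh} White, H. (1980). Using least squares to approximate unknown regression functions. \emph{Internat. Econom. Rev.} 21, 149--170.

\bibitem{Zh} Zhilova, M. (2026). Sharp and explicit Berry--Esseen inequalities over convex sets. arXiv:2611.13106.

\end{thebibliography}
\end{document}
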